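\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Idd}{\mathrm{I}_d}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Approximation Bound for\\ Mixtures of Isotropic Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference (VI) replaces a posterior by its closest element in a tractable
family, so its accuracy is limited by the approximation error of that family. For
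uniform mixtures of $N$ isotropic Gaussians, Petit-Talamon, Lambert and Korba bound this
error, in reverse Kullback-Leibler (KL) divergence, by $C_\pi^2(\log N+1)/N$, where
$C_\pi$ depends on the target. Their proof is an induction on $N$ supported by three
lemmas. We replace it with Jensen's inequality and one classical second moment identity.
Under the same assumption, this gives the smaller bound $\log(1+(C_\pi^2-1)/N)$.
We also verify that a best mixture exists, and show that the smaller bound is optimal
in the worst case up to a factor $e$.
\end{abstract}

\section{Introduction}

Posterior distributions in Bayesian inference can rarely be handled exactly. Variational
inference (VI, \citealp{blei}) substitutes for the posterior $\pi$ a solution of
\[
\min_{\rho\in\C}\KL(\rho|\pi),
\]
where $\C$ is a parametric family of densities on $\R^d$ and
$\KL(\rho|\pi)=\int\rho\log(\rho/\pi)$. The value of this problem is the approximation
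error of $\C$. No optimization algorithm can go below it.

\citet{plk} take for $\C$ the mixtures of $N$ isotropic Gaussians with equal weights,
which can represent several modes with only $N(d+1)$ parameters. Their approximation
theorem (Theorem D.2 there) bounds the error by $C_\pi^2(\log N+1)/N$ whenever $\pi$ is a
possibly infinite mixture of isotropic Gaussians. It extends the fixed-variance result of
\citet[Theorem 7]{huix}. Both proofs add one component at a time. They control each step
through the function $(t\log t-t+1)/(t-1)^2$, three calculus lemmas and a Hellinger
estimate, and then solve a recursion, which produces the factor $\log N$.

We prove the theorem without any of these steps. If all components are drawn at once from
the mixing measure of the target, then $\int\rho^2/\pi$ is an average of $N^2$ terms.
The diagonal terms have mean $C_\pi^2$ and the others have mean $1$. This gives the
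theorem, without the factor $\log N$.

The calculation itself is not new. It is Maurey's sampling argument \citep{pisier} in a
weighted $L^2$ space, and it appears for smoothed empirical measures in \citet{goldfeld}
and for channel resolvability in \citet{hm} and \citet{yt}. The simplification we claim is
over the inductions above, which are the only proofs written for this theorem that we
know of. We do not claim to shorten the classical calculation. We complement it with the
existence of a minimizer, which the inductions take for granted, and with a matching
lower bound.

Section~\ref{sec:prelim} sets up the variational family. Section~\ref{sec:main} contains
the theorem, its proof and the lower bound. Section~\ref{sec:related} compares the
argument with earlier ones. The two complements are proved in the appendix.

\medskip\noindent
\textbf{Notation.} Let $\Theta=\R^d\times(0,\infty)$. For $\theta=(m,\epsilon)\in\Theta$,
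$k_\theta$ is the density of $\cN(m,\epsilon\Idd)$. A distribution and its density share
the same symbol. Integrals with no specified measure are Lebesgue integrals over $\R^d$,
and $0\log0=0$.

\section{Preliminaries (Mixtures of Isotropic Gaussians)}\label{sec:prelim}

For an integer $N\ge1$, the variational family and its approximation error are
\[
\C^N=\Bigl\{\frac1N\sum_{j=1}^N k_{\theta^j}:\ \theta^1,\dots,\theta^N\in\Theta\Bigr\},
\qquad
D_N(\pi)=\inf_{\rho\in\C^N}\KL(\rho|\pi).
\]
Although $\Theta$ is not compact, this infimum is a minimum.

\begin{proposition}\label{prop:exist}
For every positive probability density $\pi$ on $\R^d$ and every $N\ge1$, some
$\rho\in\C^N$ satisfies $\KL(\rho|\pi)=D_N(\pi)$.
\end{proposition}

The proof is in Appendix~\ref{app:exist}. The only role of this proposition in
Theorem~\ref{thm:main} is to justify writing $\min$ in place of $\inf$. The mixture that
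achieves the bound is obtained without it.

\section{Approximation Error}\label{sec:main}

\subsection{Upper bound}

The hypothesis on the target and the constant $C_\pi$ are those of \citet{plk}.

\begin{assumption}\label{ass}
There is a probability measure $p^\star$ on $\Theta$ such that
$\pi=\int_\Theta k_\theta\,dp^\star(\theta)$.
\end{assumption}

Such a density is positive everywhere and finite almost everywhere. Given $p^\star$, set
\[
C_\pi^2=\int\frac{\int_\Theta k_\theta(x)^2\,dp^\star(\theta)}{\pi(x)}\,dx\ \in[1,\infty].
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $N\ge1$,
\[
\min_{\rho\in\C^N}\KL(\rho|\pi)
\ \le\ \log\Bigl(1+\frac{C_\pi^2-1}{N}\Bigr)
\ \le\ C_\pi^2\,\frac{\log N+1}{N}.
\]
\end{theorem}

\begin{proof}
Draw $\theta^1,\dots,\theta^N$ independently from $p^\star$ and let
$\rho=\frac1N\sum_j k_{\theta^j}\in\C^N$. For $i\ne j$, independence gives
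$\E[k_{\theta^i}(x)k_{\theta^j}(x)]=\pi(x)^2$. All terms being nonnegative, Tonelli's
theorem yields
\begin{equation}\label{eq:moment}
\E\int\frac{\rho^2}{\pi}
=\frac1{N^2}\sum_{i,j=1}^N\int\frac{\E[k_{\theta^i}k_{\theta^j}]}{\pi}
=\frac{NC_\pi^2+N(N-1)}{N^2}
=1+\frac{C_\pi^2-1}{N}.
\end{equation}
Fix a draw for which $\int\rho^2/\pi$ is at most its mean. By Jensen's inequality,
\[
\KL(\rho|\pi)=\int\rho\log\frac\rho\pi
\le\log\int\frac{\rho^2}{\pi}
\le\log\Bigl(1+\frac{C_\pi^2-1}{N}\Bigr).
\]
The second inequality of the theorem follows from $\log(1+t)\le t$.
\end{proof}

\begin{remark}
The construction of $\rho$ works for any jointly measurable family of positive
densities. With $\inf$ in place of $\min$, it therefore also covers the fixed-variance
family of \citet{huix} and the full-covariance extension mentioned by \citet{plk}.
\end{remark}

\subsection{Lower bound}

The next result shows that no proof can do much better in terms of $C_\pi$ and $N$ alone.

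\begin{proposition}\label{prop:lower}
For all integers $d\ge1$, $N\ge1$ and $M\ge2$,
\[
\log\Bigl(1+\frac{M-1}{eN}\Bigr)
\ \le\ \sup_{C_\pi^2\le M}D_N(\pi)
\ \le\ \log\Bigl(1+\frac{M-1}{N}\Bigr),
\]
where the supremum is over targets on $\R^d$ satisfying Assumption~\ref{ass}.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. By concavity of the logarithm, the two sides
differ by a factor of at most $e$. The hard targets depend on $N$. They have one heavy
mode and $M-1$ distant modes, each too light to deserve a component of weight $1/N$.
This is the bias of uniform weights that \citet[Appendix E.4]{plk} examine numerically.

\section{Related Work}\label{sec:related}

\citet{lb} obtained a rate $1/N$ for the forward KL divergence by adding components
greedily, with unequal weights. \citet{huix} adapted their induction to the reverse KL
and equal weights, and \citet{plk} allowed the variances to differ. \citet{huix}
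attribute their additional factor $\log N$ to the equal weights.
Theorem~\ref{thm:main} shows that equal weights do not require it.

Approximating a barycenter by an average of independent samples is an idea of Maurey
\citep{pisier}. \citet{zm} used $L^2$ approximation of this kind to control the forward KL
for densities bounded from below. The closest work to our proof is that of
\citet{goldfeld}. They express the expected $\chi^2$ divergence of a Gaussian-smoothed
empirical measure as a $\chi^2$ mutual information divided by $N$. This is
Eq.~(\ref{eq:moment}) when all variances coincide, the information being $C_\pi^2-1$.

In information theory, the same random mixture is the subject of soft covering, or channel
resolvability \citep{hayashi}. \citet[Eq.~(9)]{hk} bound its expected KL divergence by
singling out one component and applying Jensen's inequality to the others.
\citet[Theorem 14]{hm} and \citet[Lemma 1]{yt} treat R\'enyi divergences of order between
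$1$ and $2$. At order $2$, for the channel $\theta\mapsto k_\theta$, their bound already
implies $D_N(\pi)\le\log(1+C_\pi^2/N)$, a connection that \citet{plk} do not make.
Only order $2$ is needed here, so the conditioning and the inequalities for fractional
powers in these general arguments reduce to expanding a square.

Our lower bound reduces to approximating a probability vector by multiples of $1/N$.
That discrete problem was studied by \citet{bg}, whose Lemma 6 contains the threshold
behind our constant $e$. With free weights and tail conditions on the mixing measure, much
faster rates hold for one-dimensional location mixtures \citep{mwy}.

\section{Conclusion}

The approximation theorem for uniform mixtures of isotropic Gaussians follows from one
second moment identity, which also gives the correct worst-case order in $N$ and $C_\pi$.
We leave open the exact constant in Proposition~\ref{prop:lower}, and whether the Bures
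and mirror descent schemes of \citet{plk} reach this accuracy.

\appendix
\section{Appendix}

\subsection{Background on masses of sets}

For $\theta=(m,\epsilon)$, a Borel set $A$ and $r>0$, the bound
$k_\theta\le\epsilon^{-d/2}$ and Chebyshev's inequality give
\begin{equation}\label{eq:gauss}
k_\theta(A)\le\epsilon^{-d/2}\operatorname{vol}(A),
\qquad
k_\theta(\{x:\|x-m\|\ge r\})\le\frac{d\epsilon}{r^2}.
\end{equation}
For positive densities $\rho,\pi$ and a finite Borel partition $(A^i)$ of $\R^d$, Jensen's
inequality for $t\log t$ on each cell gives the data processing inequality
\begin{equation}\label{eq:dpi}
\KL(\rho|\pi)\ge\sum_i\rho(A^i)\log\frac{\rho(A^i)}{\pi(A^i)},
\end{equation}
where Lebesgue-null cells contribute $0$.

\begin{lemma}\label{lem}
Fix $N$. Let $\pi_n$ be positive densities, let $\rho_n\in\C^N$ satisfy
$\sup_n\KL(\rho_n|\pi_n)<\infty$, and let $k_{\theta_n}$ be a component of $\rho_n$.
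If $\pi_n(A_n)\to0$, then $k_{\theta_n}(A_n)\to0$.
\end{lemma}

\begin{proof}
Apply Eq.~(\ref{eq:dpi}) to $A_n$ and its complement. Since the binary entropy is at most
$\log2$,
\[
\rho_n(A_n)\log\frac1{\pi_n(A_n)}\le\KL(\rho_n|\pi_n)+\log2 .
\]
Hence $\rho_n(A_n)\to0$, and we conclude with $k_{\theta_n}\le N\rho_n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

If $D_N(\pi)=\infty$, every mixture is a minimizer. Otherwise, take a minimizing sequence
$(\rho_n)$ with bounded KL divergence. Fix $j$ and let $\theta_n=(m_n,\epsilon_n)$ be the
parameter of the $j$-th component of $\rho_n$. If $(\theta_n)$ lies in no compact subset of
$\Theta$, then a subsequence falls into one of three cases, in which we define $A_n$ as
follows.
\begin{itemize}
\item If $\epsilon_n\to0$, let $A_n=\{x:\|x-m_n\|<\epsilon_n^{1/4}\}$.
\item If $\epsilon_n\to\infty$, let $A_n=\{x:\|x\|>\epsilon_n^{1/4}\}$.
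\item If $(\epsilon_n)$ is bounded and $\|m_n\|\to\infty$, let
$A_n=\{x:\|x\|>\|m_n\|/2\}$.
\end{itemize}
In each case $\pi(A_n)\to0$ because $\pi$ is integrable, while $k_{\theta_n}(A_n)\to1$ by
Eq.~(\ref{eq:gauss}). This contradicts Lemma~\ref{lem}.

Along a subsequence, all $N$ parameters therefore converge in $\Theta$, and $\rho_n$
converges pointwise to some $\rho\in\C^N$. Fatou's lemma for the nonnegative functions
$\rho_n\log(\rho_n/\pi)-\rho_n+\pi$ gives $\KL(\rho|\pi)\le D_N(\pi)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The upper bound is Theorem~\ref{thm:main}. We prove the lower bound.

\paragraph{The targets.}
Fix a unit vector $u\in\R^d$. For $n\ge3$, define
\[
\pi_n=\sum_{i=1}^M w_i\,k_{(in^2u,\,1)},
\qquad
w_1=\frac{eN}{eN+M-1},\qquad w_2=\dots=w_M=\frac{w_1}{eN}.
\]
Since $w_ik_{(in^2u,1)}\le\pi_n$, we have
$C_{\pi_n}^2=\sum_i\int w_ik_{(in^2u,1)}^2/\pi_n\le M$. Let $\rho_n\in\C^N$ minimize
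$\KL(\cdot|\pi_n)$. By Theorem~\ref{thm:main}, $\KL(\rho_n|\pi_n)\le\log M$, so
Lemma~\ref{lem} applies.

\paragraph{Each component selects one mode.}
Let $B_n^i$ be the ball with center $in^2u$ and radius $n$. These $M$ balls are at mutual
distance at least $n^2-2n>0$, and $\pi_n(B_n^i)\to w_i$. Fix $j$ and let
$\cN(m_n,\epsilon_n\Idd)$ be the $j$-th component of $\rho_n$. By Lemma~\ref{lem}, its
mass on $\bigcup_iB_n^i$ tends to $1$. This union has volume $O(n^d)$, so the first bound
in Eq.~(\ref{eq:gauss}) forces $\epsilon_n=O(n^2)$.

Choose a ball nearest to $m_n$. All the others are at distance at least $(n^2-2n)/2$ from
$m_n$, so by the second bound in Eq.~(\ref{eq:gauss}) the component gives them total mass
$O(n^{-2})$. Its mass on the chosen ball thus tends to $1$. Pass to a subsequence along
which, for every $j$, the index of the chosen ball is constant. Then
\[
\rho_n(B_n^i)\to q_i\in\{0,\tfrac1N,\tfrac2N,\dots,1\},\qquad\sum_{i=1}^Mq_i=1 .
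\]

\paragraph{The cost of rounding.}
Apply Eq.~(\ref{eq:dpi}) to $B_n^2,\dots,B_n^M$ and the complement of their union. Taking
the limit along the subsequence,
\[
\sup_nD_N(\pi_n)\ge\sum_{i=1}^Mq_i\log\frac{q_i}{w_i}
=\log\frac1{w_1}+q_1\log q_1+\sum_{i=2}^Mq_i\log(eNq_i).
\]
We have $q_1\log q_1\ge q_1-1$. For $i\ge2$, either $q_i=0$ or $Nq_i\ge1$, so
$q_i\log(eNq_i)\ge q_i$. Since the $q_i$ sum to $1$, the right-hand side is at least
\[
\log\frac1{w_1}=\log\Bigl(1+\frac{M-1}{eN}\Bigr),
\]
as claimed. \qed

\end{document}
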